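# Strongly Monotone Variational Inequalities with a Separation Oracle: Simultaneously Optimal Deterministic Bounds on Operator and Separation Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $\alpha$-strongly monotone continuous operator, bounded by $M$, is considered on a convex subset of the unit ball of $\mathsf R^m$. The set is accessible only through a separation oracle and fills at least a fraction $r^m$ of the ball. The numbers $\alpha, M, r$ are known. Let $K=M^2/(\alpha^2\epsilon)$. A feasible point within squared distance $\epsilon\le1$ of the solution is found with $O(m\ln(1+K/m))$ operator calls and $O(m\ln(2K/r))$ separation calls. For deterministic methods, each bound is optimal even when the other oracle is free, provided that $m\ge3$, $M\ge2\alpha$, and $\epsilon$ and $r$ are below absolute constants. For an $L$-Lipschitz operator, $O((L/\alpha)\ln(2/\epsilon))$ operator calls suffice, with the same number of separation calls. Only oracle calls are counted.

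**Key words:** Variational inequalities, Strong monotonicity, Separation oracle, Oracle complexity, Weighted center of gravity.

# 1 Introduction

The subject of this paper is the strongly monotone variational inequality whose feasible set is known only through a separation oracle. Sharifi Mokhtarian [20] treated it by an analytic center method that combines linear feasibility cuts with the quadratic operator cuts of Lüthi and Büeler [12]. The main theorem of [20] bounds the number of cuts, up to logarithms, by $(m+1/\alpha)/\rho^4$. There $M\le1$, and $\rho$ is the radius of the largest ball of $\epsilon$-solutions.

The problem has two sources of information, the operator and the separation oracle, and their costs may be very different. Each existing approach economizes on only one of them.

Cutting plane methods [22, 6] with accuracy certificates [15, 4] need about $m\ln(K/r)$ iterations, each of which may call both oracles. Projection methods need only $O(K)$ operator calls, or $O((L/\alpha)\ln(2/\epsilon))$ in the Lipschitz case [17]. However, each projection is itself a cutting plane computation. The projection-free methods of [3, 14] avoid this, but their bounds are polynomial in the reciprocal of the inradius. Recently Obozov and Gasnikov [18] determined the complexity of minimizing strongly convex Lipschitz functions over a known ball, in every dimension. It has the form $m\ln(1+K/m)$. They treat feasibility with a separation oracle as a separate problem.

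It will be shown that no compromise between the two oracles is necessary. In the following comparison, constants are omitted, as are terms $\ln m$ inside the logarithmic factors of the earlier bounds.

| Method | Operator calls | Separation calls |
|---|---|---|
| Cutting planes | $m\ln(2K/r)$ | $m\ln(2K/r)$ |
| Projections | $K$ | $K\,m\ln(2K/r)$ |
| **Theorem 4.3** | $m\ln(1+K/m)$ | $m\ln(2K/r)$ |
| Projections, Lipschitz operator | $\frac L\alpha\ln\frac2\epsilon$ | $\frac L\alpha\ln\frac2\epsilon\cdot m\ln(2K/r)$ |
| **Theorem 4.4**, Lipschitz operator | $\frac L\alpha\ln\frac2\epsilon$ | $m\ln(2K/r)$ |

The new operator counts do not depend on $r$, and the first is never larger than $K$. Theorem 5.1 shows that both bounds of Theorem 4.3 are optimal for deterministic methods when $m\ge3$, $M\ge2\alpha$, $r\le1/9$, $\epsilon\le1/256$ and $K\ge10^7$. In this range, the whole problem needs no more separation calls, up to a constant, than the worst case of projecting a single point.

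Two differences from [20] should be noted. The algorithms use weighted centers of gravity, which are more expensive than analytic centers, and no bound on arithmetic work is claimed. They also take $r$ as an input.

Several ingredients are borrowed. The aim of separating two oracle counts follows the sliding methods of Lan and Zhou [8]. Level sets of a cutting plane model come from [9], and Gaussian-weighted centroids were used for chasing convex bodies in [2]. Loginov et al. [10] combine the extragradient step [7] with deep cuts, using exact projections onto a known polytope. The function $E_Q$ below is a Gaussian version of the entropic barrier of Bubeck and Eldan [1]. The main new steps are Lemmas 3.2 and 4.1. They show that one or two operator calls can reduce a suitable mass as much as $n$ feasibility cuts do, for arbitrarily large $n$.

The following notation is used. The norm $\|\cdot\|$ is Euclidean, $B(c,D)$ is the closed ball with center $c$ and radius $D$, and $\Omega^0=B(0,1)$. The interior of $Q$ is $Q_{int}$. Lebesgue measure, written $\operatorname{vol}$ or $dy$, is scaled so that $\operatorname{vol}\Omega^0=1$. The unscaled volume of $\Omega^0$ lies between $(4/m)^{m/2}$ and $(2\pi e/m)^{m/2}$. Constants in $O(\cdot)$ are absolute.

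# 2 Problem Formulation and Basic Definitions

Let $\Gamma\subset\Omega^0$ be closed and convex, with $\operatorname{vol}\Gamma\ge r^m$ and $0<r\le1$. This holds in particular if $\Gamma$ contains a ball of radius $r$. Let $T:\Omega^0\to\mathsf R^m$ be continuous and satisfy

$$\langle T(x)-T(y),x-y\rangle\ge\alpha\|x-y\|^2,\qquad \|T(y)\|\le M\qquad(x,y\in\Omega^0),$$

where $\alpha>0$. Taking $x=-y$ on the unit sphere shows that $\alpha\le M$. There is a unique $y^*\in\Gamma$ with $\langle T(y^*),y-y^*\rangle\ge0$ for all $y\in\Gamma$. By strong monotonicity,

$$\langle T(w),y^*-w\rangle\le-\alpha\|y^*-w\|^2\qquad\forall w\in\Gamma. \tag{1}$$

**Definition 2.1** *For $0<\epsilon\le1$, an $\epsilon$-solution is a point of $\Gamma\cap B(y^*,\sqrt\epsilon)$.*

An *operator call* returns $T(w)$. A *separation call* at $x$ either confirms that $x\in\Gamma$ or, if $x\notin\Gamma$, returns a *feasibility cut* $\langle a,y-x\rangle\le0$ that is valid on $\Gamma$, with $\|a\|=1$. For $x\notin\Omega^0$ one takes $a=x/\|x\|$. The numbers of calls are denoted by $N_T$ and $N_\Gamma$. The latter includes the calls that confirm feasibility.

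The algorithms evaluate $T$ only on $\Gamma$. If they meet $T(w)=0$, then $w=y^*$ by (1) and they stop. This case is excluded from now on. Put

$$K=\frac{M^2}{\alpha^2\epsilon},\qquad \Lambda=\ln\frac{50K}{r},$$

and note that $1/K\le\alpha\epsilon/M\le\epsilon$.

# 3 Weighted Centers

A *weight* is a log-concave function $W\ge0$ whose mass $Z(W)=\int W\,dy$ is positive and finite. Three classical results will be used.

* **Grünbaum's inequality** (see [11]). A closed half-space containing the mean of a log-concave probability density has probability at least $1/e$.
* **The Prékopa–Leindler inequality** [19]. If $F,F_1,F_2\ge0$ are measurable and $F(\frac{y+y'}2)^2\ge F_1(y)F_2(y')$ for all $y,y'$, then $(\int F)^2\ge\int F_1\int F_2$.
* **Šidák's inequality** [21]. For a centered Gaussian vector $(X_1,\dots,X_N)$, one has $\Pr(|X_j|\le\tau\ \forall j)\ge\prod_j\Pr(|X_j|\le\tau)$.

**Definition 3.1** *A point $x$ is a center of the weight $W$ if every closed half-space containing $x$ carries at least a quarter of the mass of $W$.*

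The center of gravity is a center, and choosing it makes the algorithms deterministic. The gap between $1/4$ and $1/e$ leaves room for approximation. Every center is interior to the support of $W$. A cut through a center keeps between $1/4$ and $3/4$ of the mass, and $3/4<e^{-1/4}$.

The first lemma is Maurey's concentration argument [13].

**Lemma 3.1** *Let $S$ be a convex body and $W(y)=e^{-\lambda\|y-c\|^2/2}1_S(y)$ with $\lambda>0$. Let $\mu$ be the probability measure proportional to $W$, let $z$ be a center of $W$, and let $d>0$.*

*(a) For every unit vector $u$, $\ \mu\{y:\langle u,y-z\rangle\ge d\}\le4e^{-\lambda d^2/4}$.*

*(b) If $R\subset S$ is a convex body and a center $x$ of $W1_R$ satisfies $\|x-z\|\ge d$, then $\mu(R)\le16e^{-\lambda d^2/4}$.*

**Proof.** Let $H=\{y:\langle u,y-z\rangle\le0\}$ and $H'=\{y:\langle u,y-z\rangle\ge d\}$. For $y\in H$ and $y'\in H'$, the parallelogram law gives

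$$W\Big(\frac{y+y'}2\Big)^2\ge e^{\lambda d^2/4}W(y)W(y').$$

The Prékopa–Leindler inequality yields $\mu(H)\mu(H')\le e^{-\lambda d^2/4}$. Since $\mu(H)\ge1/4$, (a) follows. For (b), take $u=(x-z)/\|x-z\|$. Then $x\in H'$, so $\mu(R)\le4\mu(R\cap H')\le4\mu(H')$. □

The second family of weights is built from the Gaussian measure $\gamma$ with mean $c$ and covariance $\sigma^2\mathrm{Id}$. For a polyhedron $Q$ with nonempty interior, define the convex function

$$E_Q(y)=\sup_{\theta\in\mathsf R^m}\Big\{\langle\theta,y\rangle-\ln\int_Qe^{\langle\theta,u\rangle}\,d\gamma(u)\Big\}.$$

Then $E_Q(y)\ge E_{\mathsf R^m}(y)=\|y-c\|^2/(2\sigma^2)$. Let $p$ be a probability density with respect to $\gamma$ that vanishes outside $Q$ and has mean $y$. Jensen's inequality gives

$$E_Q(y)\le\int p\ln p\,d\gamma. \tag{2}$$

If $y\in Q_{int}$, the expression in braces tends to $-\infty$ as $\|\theta\|\to\infty$, so the supremum is attained at some $\theta$. By the optimality condition, the density proportional to $e^{\langle\theta,u\rangle}1_Q(u)$ has mean $y$. It gives equality in (2) and defines a log-concave measure. It will be called the *optimal density* for $(Q,y)$.

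For $n>0$ and a polyhedron $P$ such that $P\cap Q$ has nonempty interior, put

$$W_{P,Q}=e^{-nE_Q}\,1_{P\cap Q_{int}}.$$

**Lemma 3.2** *Let $x$ be a center of $W_{P,Q}$, let $g\ne0$, and let $Q^+=\{y\in Q:\langle g,y-x\rangle\le0\}$. Then*

$$Z(W_{P,Q^+})\le4e^{-n/4}Z(W_{P,Q}).$$

**Proof.** Since $x$ is interior to $P\cap Q$, the set $P\cap Q^+$ has nonempty interior. Let $H=\{y:\langle g,y-x\rangle\ge0\}$. Take $y\in P\cap Q_{int}\cap H$ and $y'\in P\cap Q^+_{int}$. Let $p$ and $p'$ be the optimal densities for $(Q,y)$ and $(Q^+,y')$. Grünbaum's inequality gives $\int_Hp\,d\gamma\ge1/e$, whereas $p'=0$ almost everywhere on $H$.

Put $\bar p=(p+p')/2$. The function

$$\tfrac12p\ln p+\tfrac12p'\ln p'-\bar p\ln\bar p$$

is nonnegative by convexity, and it equals $\frac{\ln2}2p$ where $p'=0$. Its integral is therefore at least $\ln2/(2e)>1/8$. Applying (2) to $\bar p$ gives

$$E_Q\Big(\frac{y+y'}2\Big)\le\frac12E_Q(y)+\frac12E_{Q^+}(y')-\frac18 .$$

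Now apply the Prékopa–Leindler inequality with $F=W_{P,Q}$, $F_1=e^{n/4}W_{P,Q}1_H$ and $F_2=W_{P,Q^+}$. Since $x$ is a center,

$$Z(W_{P,Q})^2\ge e^{n/4}\cdot\tfrac14Z(W_{P,Q})\cdot Z(W_{P,Q^+}).\qquad\Box$$

**Lemma 3.3** *If $Q$ is defined by $N$ linear inequalities and contains $B(y,\tau)$ with $\tau>0$, then*

$$E_Q(y)\le\frac{\|y-c\|^2}{2\sigma^2}+m\ln\max\Big\{1,\frac{3\sigma}\tau\Big\}+\frac N{100}.$$

**Proof.** Let $a_1,\dots,a_N$ be the unit normals. The set $C=\{u:|\langle a_j,u-y\rangle|\le\tau\ \forall j\}$ lies in $Q$ and is symmetric about $y$. Let $s=\min\{\sigma,\tau/3\}$, and consider the Gaussian law with mean $y$ and covariance $s^2\mathrm{Id}$. By Šidák's inequality, it gives $C$ a probability $\omega\ge0.997^N\ge e^{-N/100}$.

Conditioned on $C$, this law still has mean $y$. Its density $p$ with respect to $\gamma$ satisfies

$$\ln p(u)=\ln\frac1\omega+m\ln\frac\sigma s-\frac{\|u-y\|^2}{2s^2}+\frac{\|u-c\|^2}{2\sigma^2}\qquad(u\in C).$$

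The expectation of $\|u-c\|^2$ is that of $\|u-y\|^2$ plus $\|y-c\|^2$. Since $s\le\sigma$, the result follows from (2). □

# 4 Algorithms and Their Convergence

Two algorithms will be combined. The first has an operator count that is independent of the dimension. The second takes over when the dimension becomes the smaller parameter. In both, $P\supset\Gamma$ is the polyhedron defined by the feasibility cuts received so far.

The first algorithm runs in phases $i=1,\dots,I$, where

$$I=\lceil\log_2(2/\epsilon)\rceil,\qquad\delta_i=\alpha2^{-i-1}.$$

It uses radii $d_i>0$ such that

$$\|T(x)-T(y)\|\le\frac{\delta_i}{2d_i}\quad\text{whenever }x,y\in\Gamma,\ \|x-y\|\le d_i. \tag{3}$$

The choice $d_i=\delta_i/(4M)$ is always valid. Put

$$J=I+\sum_{i=1}^I\frac{2^{-i}}{d_i^2},\qquad n=\max\{80,\lceil m\Lambda/J\rceil\}.$$

The algorithm maintains the model $f=\max_{j\ge0}q_j$, where

$$q_0(y)=\frac\alpha2\|y\|^2-\alpha,\qquad q_j(y)=\langle T(w_j),y-w_j\rangle+\frac\alpha2\|y-w_j\|^2\quad(j\ge1),$$

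and $w_1,w_2,\dots\in\Gamma$ are the points recorded so far. The function $f$ is $\alpha$-strongly convex, and $v=\min_Pf$ never decreases.

**Algorithm A**

**0.** (Initialization) Set $P=\mathsf R^m$, $f=q_0$ and $i=1$.

**1.** (New phase) If $i>I$, go to Step 5. Let $c_i$ minimize $f$ on $P$, and put $G_i(y)=\exp(-n\|y-c_i\|^2/d_i^2)$.

**2.** If $v>-2\delta_i$, increase $i$ by one and go to Step 1. Otherwise begin an iteration. Let $S=\{y\in P:f(y)\le-\delta_i\}$, and call the separation oracle at a center $z$ of $G_i1_S$. If $z\notin\Gamma$, add the cut to $P$ and repeat Step 2.

**3.** (Search) Evaluate $g=T(z)$ and set $w=z$. Repeat the following at most $n$ times.

* Find a center $x$ of $G_i1_R$, where $R=\{y\in S\cap P:\langle g,y-w\rangle\le0\}$.
* If $\|x-z\|>d_i$, go to Step 4.
* Call the separation oracle at $x$. If $x\in\Gamma$, set $w=x$. Otherwise add the cut to $P$.

**4.** (Operator cut) Evaluate $T(w)$, record $w$ as the next $w_j$, update $f$, and go to Step 2.

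**5.** (Output) Find $p_j\ge0$ with $\sum_{j\ge0}p_j=1$ and $\sum_{j\ge0}p_jq_j\ge v$ on $P$. Return $\hat y=\sum_{j\ge1}p_jw_j/(1-p_0)$.

An iteration is *short* if it ends in Step 2, and *long* otherwise. The inequality involving $g$ is temporary and is discarded after the search.

**Lemma 4.1** *Let $\mu$ be the probability measure proportional to $G_i1_S$ at the start of an iteration. Let $S^+=\{y\in P:f(y)\le-\delta_i\}$ at its end. Then $\mu(S^+)\le e^{-1/4}$ for a short iteration, and $\mu(S^+)\le e^{-n/4}$ for a long one.*

**Proof.** A short iteration cuts through a center, which gives the first claim.

In a long iteration, Lemma 3.1 applies with $\lambda=2n/d_i^2$ and $d=d_i$, and then $e^{-\lambda d^2/4}=e^{-n/2}\le(3/4)^n$. Each separation call in Step 3 replaces $R$ by its intersection with a half-space whose boundary passes through $x$. For feasible $x$, this is because $x\in R$ implies $\langle g,x\rangle\le\langle g,w\rangle$. Thus $R$ always has positive volume, and $n$ such calls leave $\mu(R)\le(3/4)^n$. If the search ends earlier, Lemma 3.1(b) applies. In either case, the set $R$ defined by the final $P$ and $w$ satisfies

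$$\mu(R)\le16(3/4)^n.$$

Now let $y\in S^+\setminus R$. Then $\langle g,y-w\rangle>0$, while the new operator cut gives $\langle T(w),y-w\rangle\le-\delta_i$. Hence

$$\langle g-T(w),y-w\rangle>\delta_i.$$

In particular $g\ne T(w)$. Let $u$ be the unit vector along $g-T(w)$. Since $\|w-z\|\le d_i$, condition (3) gives $\langle u,y-w\rangle>2d_i$, and so $\langle u,y-z\rangle>d_i$. By Lemma 3.1(a), $\mu(S^+\setminus R)\le4(3/4)^n$. Finally, $20(3/4)^n\le e^{-n/4}$ for $n\ge80$. □

The next lemma allows the volume reduction of one phase to be carried into the following ones. It also shows that the set $S$ in Step 2 is a convex body.

**Lemma 4.2** *At the start of every iteration of phase $i$:*

*(a) $\|y-c_i\|^2\le3\cdot2^{-i}$ for all $y\in S$;*

*(b) $\operatorname{vol}\{y\in P:f(y)\le0\}\le2^m\operatorname{vol}S$;*

*(c) $\operatorname{vol}S\ge e^{-m\Lambda}$.*

**Proof.** When phase $i$ begins, $v\ge-4\delta_i$. For $i=1$ both sides equal $-\alpha$, and for $i>1$ this follows from the exit test of the preceding phase. Strong convexity at that moment gives $\frac\alpha2\|y-c_i\|^2\le3\delta_i$ on $S$. Since $S$ only shrinks during the phase, (a) holds.

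When an iteration starts, some $y_0\in P$ has $f(y_0)\le-2\delta_i$. If $y\in P$ and $f(y)\le0$, then $(y+y_0)/2\in S$. This proves (b).

On $\Gamma$ one has $f\le2M+2\alpha\le4M$. Put $t=\delta_i/(5M)$. Since $2\delta_i\le M$, every point of $(1-t)y_0+t\Gamma$ satisfies

$$f\le-2\delta_i+t(2\delta_i+4M)\le-\delta_i,$$

and so belongs to $S$. Moreover $2^I<4/\epsilon$ gives $t\ge\alpha\epsilon/(40M)\ge1/(40K)$. Hence $\operatorname{vol}S\ge(tr)^m\ge e^{-m\Lambda}$. □

**Theorem 4.1** *Under condition (3), Algorithm A returns an $\epsilon$-solution with*

$$N_T\le42J,\qquad N_\Gamma\le42(80J+m\Lambda).$$

**Proof.** Every phase is finite, because the mass of $G_i1_S$ decreases geometrically by Lemma 4.1 and is bounded below by Lemma 4.2.

Consider only the phases that contain an iteration. Let $S_i$ and $S_i'$ be the sets $S$ at the start of the first and last iterations of phase $i$. The first $S_i$ lies in $B(0,\sqrt2)$, so its volume is at most $2^m$. By Lemma 4.2(b), each later $S_i$ has at most $2^m$ times the volume of the preceding primed set. With Lemma 4.2(c), this gives

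$$\sum_i\ln\frac{\operatorname{vol}S_i}{\operatorname{vol}S_i'}\le mI\ln2+m\Lambda\le2m\Lambda.$$

By Lemma 4.2(a), $G_i$ lies between $\exp(-3n2^{-i}/d_i^2)$ and $1$ on $S_i$. Therefore

$$\sum_i\ln\frac{Z(G_i1_{S_i})}{Z(G_i1_{S'_i})}\le3nJ+2m\Lambda\le5nJ.$$

Leave out the last iteration of each phase, and suppose that $k_1$ short and $k_2$ long iterations remain. Lemma 4.1 gives $k_1+nk_2\le20nJ$. A long iteration makes two operator calls and at most $n+1\le2n$ separation calls. Hence

$$N_T\le2(k_2+I)\le42J,\qquad N_\Gamma\le k_1+2n(k_2+I)\le42nJ.$$

The stated counts follow, since $nJ\le80J+m\Lambda$.

At Step 5, $v>-2\delta_I\ge-\alpha\epsilon/2$. The numbers $p_j$ exist by the optimality conditions for minimizing $\max_jq_j$ on $P$. One has $q_0(y^*)\le-\alpha/2$, and (1) gives $q_j(y^*)\le-\frac\alpha2\|w_j-y^*\|^2$ for $j\ge1$. Since $y^*\in P$,

$$p_0+\sum_{j\ge1}p_j\|w_j-y^*\|^2<\epsilon.$$

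Thus $p_0<1$ and $\hat y\in\Gamma$. By convexity, $\|\hat y-y^*\|^2\le(\epsilon-p_0)/(1-p_0)\le\epsilon$. □

The second algorithm starts from a point $c\in\Omega^0$ and a radius $D$ such that

$$\|y^*-c\|\le D,\qquad\epsilon\le D^2\le\min\Big\{1,\frac{M^2}{\alpha^2m}\Big\}. \tag{4}$$

These conditions imply $K\ge m$. The weights $W_{P,Q}$ are formed with this $c$ and with

$$\sigma=\frac D{\sqrt m},\qquad n=12\Big\lceil\frac\Lambda{\Lambda_0}\Big\rceil,\qquad\text{where }\Lambda_0=\ln\frac{50K}m\le\Lambda.$$

**Algorithm B**

**0.** (Initialization) Set $P=Q=\mathsf R^m$, with no recorded points.

**1.** Look for $y_0\in P\cap B(c,D)$ with $\langle T(w_j),y_0-w_j\rangle\le-\alpha\epsilon$ for every recorded $w_j$. If there is none, go to Step 3.

**2.** Call the separation oracle at a center $x$ of $W_{P,Q}$. If $x\notin\Gamma$, add the cut to $P$. Otherwise record $x$ as the next $w_j$, evaluate $T(x)$, and add $\langle T(x),y-x\rangle\le0$ to $Q$. Go to Step 1.

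**3.** (Output) Find $p_j\ge0$ with $\sum_jp_j=1$ and $\sum_jp_j\langle T(w_j),y-w_j\rangle>-\alpha\epsilon$ on $P\cap B(c,D)$. Return $\hat y=\sum_jp_jw_j$.

**Theorem 4.2** *Under condition (4), Algorithm B returns an $\epsilon$-solution with*

$$N_T\le10m\Lambda_0+1,\qquad N_\Gamma\le130m\Lambda+1.$$

**Proof.** Suppose that Step 1 finds a point $y_0$ after $k_q$ operator cuts and $k_l$ feasibility cuts. The initial mass is at most $(2\pi\sigma^2/n)^{m/2}(m/4)^{m/2}\le1$. Since $n\ge12$, one has $4e^{-n/4}\le e^{-n/8}$. Lemma 3.2 and the definition of a center then give

$$\ln Z(W_{P,Q})\le-\frac{nk_q}8-\frac{k_l}4. \tag{5}$$

For a lower bound, put $t=\alpha\epsilon/(6M)$, $\tau=3t$ and $C=(1-t)y_0+t\Gamma$. Then $C\subset P$ and $\operatorname{vol}C\ge(r/6K)^m\ge e^{-m\Lambda}$. Since $\|y_0\|\le2$, the set $C$ lies in $B(y_0,\tau)$. Since $2\tau M=\alpha\epsilon$, the ball $B(y_0,2\tau)$ lies in $Q$. Also $\tau\le\epsilon\le D$. Every $y\in C$ therefore satisfies $B(y,\tau)\subset Q$ and $\|y-c\|\le2D$. By (4),

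$$\frac{3\sigma}\tau=\frac{6MD}{\alpha\epsilon\sqrt m}\le\frac{6K}m.$$

Lemma 3.3 now shows that, on $C$,

$$E_Q\le2m+m\ln\frac{6K}m+\frac{k_q}{100}\le m\Lambda_0+\frac{k_q}{100}.$$

Consequently

$$\ln Z(W_{P,Q})\ge-m\Lambda-nm\Lambda_0-\frac{nk_q}{100}. \tag{6}$$

Since $\Lambda\le n\Lambda_0/12$, inequalities (5) and (6) imply

$$\frac{nk_q}9+\frac{k_l}4\le\frac{13}{12}\,nm\Lambda_0.$$

Hence $k_q\le10m\Lambda_0$ and $k_l\le5nm\Lambda_0\le120m\Lambda$. Only one further iteration follows the last successful test, which proves the counts.

The compact convex set $P\cap B(c,D)$ contains $y^*$, so Step 1 cannot fail before a point has been recorded. When it fails, the minimax theorem provides the numbers $p_j$. Evaluating at $y^*$ and using (1) gives $\sum_jp_j\|w_j-y^*\|^2<\epsilon$. Thus $\hat y$ is an $\epsilon$-solution. □

The main results follow by combining the two algorithms.

**Theorem 4.3** *Under the assumptions of Section 2, a deterministic method that is given $\alpha,M,r$ and $\epsilon$ finds an $\epsilon$-solution with*

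$$N_T=O\Big(m\ln\Big(1+\frac Km\Big)\Big)\qquad\text{and}\qquad N_\Gamma=O\Big(m\ln\frac{2K}r\Big).$$

**Proof.** With $d_i=\delta_i/(4M)$, one has $2^{-i}/d_i^2=64\cdot2^iM^2/\alpha^2$. Hence $J\le I+512K=O(K)$.

If $K\le m$, use Algorithm A. Theorem 4.1 gives $N_T=O(K)$ and $N_\Gamma=O(m\Lambda)$. In this range $m\ln(1+K/m)\ge K\ln2$, so the claim holds.

If $K>m$, let $D^2=\min\{1,M^2/(\alpha^2m)\}\ge\epsilon$. If $D=1$, take $c=0$. Otherwise let $c$ be the output of Algorithm A for accuracy $D^2$. For that accuracy the parameter $K$ equals $m$, so this run makes $O(m)$ operator calls and $O(m\Lambda)$ separation calls. In both cases (4) holds. Theorem 4.2 completes the proof, because $\Lambda_0=O(\ln(1+K/m))$. □

**Theorem 4.4** *Assume in addition that $\|T(x)-T(y)\|\le L\|x-y\|^\nu$ on $\Omega^0$, with known $L$ and $0<\nu\le1$. Let*

$$K_\nu=\Big(\frac L\alpha\Big)^{\frac2{1+\nu}}\sum_{i=1}^{\lceil\log_2(2/\epsilon)\rceil}2^{\,i\frac{1-\nu}{1+\nu}}.$$

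*Then a deterministic method finds an $\epsilon$-solution with $N_T=O(K_\nu)$ and $N_\Gamma=O(m\ln(2K/r))$. In particular, for an $L$-Lipschitz operator,*

$$N_T=O\Big(\frac L\alpha\ln\frac2\epsilon\Big)\qquad\text{and}\qquad N_\Gamma=O\Big(m\ln\frac{2K}r\Big).$$

**Proof.** The radii $d_i=(\delta_i/2L)^{1/(1+\nu)}$ satisfy (3), and

$$\frac{2^{-i}}{d_i^2}=\Big(\frac{4L}\alpha\Big)^{\frac2{1+\nu}}2^{\,i\frac{1-\nu}{1+\nu}}.$$

Two antipodal unit vectors show that $L\ge\alpha$. Hence $I\le K_\nu$ and $J\le17K_\nu$. If $K_\nu\le m\Lambda$, apply Theorem 4.1. Otherwise apply Theorem 4.3, whose operator count is $O(m\Lambda)=O(K_\nu)$. □

**Remark.** In the setting of [20], one has $M\le1$, $\epsilon\ge\rho^2$ and $\operatorname{vol}\Gamma\ge\rho^m$. With $r=\rho$, Theorem 4.3 gives $O(m\ln(2/(\alpha\rho)))$ calls in total. The number $r$ enters the algorithms only through $n$, so a wrong value can affect the counts but not the validity of the output.

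# 5 Lower Bounds

The construction adapts the nested cubes of Nemirovsky and Yudin [16] and the local smoothing of Guzmán and Nemirovski [5]. A related family appears in [18]. An extra coordinate converts an error in function value into an error in distance.

A *local query* of radius $\beta$ at a point reveals the restriction of a function to the $\|\cdot\|_\infty$-ball of radius $\beta$ around that point.

**Lemma 5.1** *Let $\ell,s\ge1$ be integers and $\eta=64^{-s}$. Consider a deterministic procedure making $\ell s$ local queries of radius $\eta/(2\ell)$ on $\mathsf R^\ell\times\mathsf R$. There are a point $\bar x$ with $\|\bar x\|_\infty\le2$ and convex functions $\psi_+,\psi_-$, both $1$-Lipschitz for $\|\cdot\|_\infty$, which give the procedure the same answers and satisfy*

$$\psi_\pm(\bar x,\mp1)=0,\qquad\psi_\pm(x,t)\ge\eta(1\pm t). \tag{7}$$

**Proof.** Put $a_k=16^{-k}$, $h_k=4^{-k}$, $b_k=a_kh_k$ and $c^0=0$. The queries are answered by a maximum $\phi$ of convex pieces, initially the single piece $|t|-1$.

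There are $s$ stages, $k=0,\dots,s-1$, of $\ell$ queries each. Stage $k$ begins by adding the piece

$$a_k(\|x-c^k\|_\infty-2h_k)+b_k/2.$$

At its $j$-th query $(x',t')$, choose a coordinate $i$ that maximizes $|x'_i-c^k_i|$ among those not yet used in this stage. Choose $\xi_i\in\{-1,1\}$ with $\xi_i(x'_i-c_i^k)\ge0$. Before answering, add the piece

$$a_k\xi_i(x_i-c_i^k)+b_k/2-jb_k/(8\ell).$$

At the end of the stage, set $c^{k+1}=c^k-h_k\xi$. Finally put $\bar x=c^s$ and $\psi_\pm=\max\{\phi,\eta(1\pm t)\}$. Note that $\|c^{k'}-c^k\|_\infty\le\frac43h_k$ for $k'\ge k$.

To check consistency, fix a query $(x',t')$ of stage $k$. Let $\phi'$ be the value reported there, and let $u=\max\{0,\|x'-c^k\|_\infty-2h_k\}$. The two displayed pieces give $\phi'\ge a_ku+\frac38b_k\ge24\eta$. The pieces added later have the following values at this query.

* A later piece of stage $k$ is at most $\phi'-b_k/(8\ell)$, by the choice of $i$.
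* A piece of a later stage is at most $\frac{a_k}{16}(u+\frac{10}3h_k)+\frac{b_k}{128}\le a_ku+\frac14b_k\le\phi'-\frac18b_k$.
* Since $|t'|-1\le\phi'$, the last piece is at most $2\eta+\eta\phi'\le\phi'/2\le\phi'-12\eta$.

All margins exceed $\eta/\ell$, and all pieces are $1$-Lipschitz. Hence no later piece changes an earlier answer.

For the signs of stage $k$, one has $\xi_i(\bar x_i-c^k_i)\le-\frac23h_k$. Also $\|\bar x-c^k\|_\infty\le\frac43h_k$. Every piece of stage $k$ is therefore negative at $\bar x$, and (7) follows. □

**Theorem 5.1** *Let $m\ge3$, $M\ge2\alpha$, $r\le1/9$, $\epsilon\le1/256$ and $K\ge10^7$. There is an absolute constant $c_0>0$ such that every deterministic method that finds an $\epsilon$-solution of each problem of Section 2 makes*

*(a) at least $c_0m\ln(1+K/m)$ operator calls on some problem with $\Gamma=\Omega^0$;*

*(b) at least $c_0m\ln(2K/r)$ separation calls on some problem with $T(y)=\frac M2e_m+\alpha y$, where $e_m$ is the last coordinate vector.*

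**Proof.** Put $D=2\sqrt\epsilon\le1/8$. For $\ell<m$, define the linear map

$$Ay=(\sqrt\ell\,y_1,\dots,\sqrt\ell\,y_\ell,\ y_{\ell+1})/D.$$

With the objects of Lemma 5.1, let $\bar y^\pm$ satisfy $A\bar y^\pm=(\bar x,\mp1)$ and have all remaining coordinates zero. Then $\|\bar y^\pm\|^2\le5D^2<1$.

Suppose that two problems have solutions $y^\pm$ with

$$\psi_\pm(Ay^\pm)<\eta/2. \tag{8}$$

By (7), $y^+_{\ell+1}<-D/2$ and $y^-_{\ell+1}>D/2$. The two problems then have no common $\epsilon$-solution, and the method must distinguish them.

*Operator calls.* Take

$$\ell=\min\{m-1,\lfloor K/10^7\rfloor\},\qquad s=\big\lfloor\log_{64}(\sqrt{K/\ell}/40)\big\rfloor.$$

Then $\ell,s\ge1$ and $\eta\ge40\sqrt{\ell/K}$. Let $\tilde\psi_\pm$ be the convolution of $\psi_\pm$ with a fixed smooth probability density supported in the cube of radius $\eta/(16\ell)$ about the origin. Thus $|\tilde\psi_\pm-\psi_\pm|\le\eta/16$. Put

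$$F_\pm(y)=\frac{MD}{2\sqrt\ell}\,\tilde\psi_\pm(Ay)+\frac\alpha2\|y\|^2,\qquad T_\pm=\nabla F_\pm.$$

These operators are continuous and $\alpha$-strongly monotone, and their norm on $\Omega^0$ is at most $M/2+\alpha\le M$. One local query determines $T_\pm(y)$. The solution $y^\pm$ minimizes $F_\pm$ on $\Omega^0$, so comparison with $\bar y^\pm$ gives

$$\psi_\pm(Ay^\pm)\le\frac\eta8+\frac{5\alpha D\sqrt\ell}M=\frac\eta8+10\sqrt{\frac\ell K}\le\frac{3\eta}8.$$

Thus (8) holds, and by Lemma 5.1 more than $\ell s$ operator calls are needed. Up to absolute constants, $\ell$ is at least $\min\{m,K\}$ and $s$ is at least $\ln(2+K/m)$. This proves (a).

*Separation calls, dependence on $K$.* Take $\ell=m-2$ and $s=\lfloor\log_{64}(\sqrt K/40)\rfloor\ge1$. Put

$$\Gamma_\pm=\{y\in\Omega^0:y_m\ge D\psi_\pm(Ay)\}.$$

One local query answers a separation call, if the cut is formed from the subgradient of least norm. Since $\psi_\pm(0)\le2$, both sets contain the box

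$$|y_i|\le\frac1{4\sqrt\ell}\quad(i\le\ell),\qquad|y_{m-1}|\le\frac14,\qquad\frac12\le y_m\le\frac34.$$

Its unscaled volume is at least $(2\sqrt m)^{-m}$, so $\operatorname{vol}\Gamma_\pm\ge(2\sqrt{2\pi e})^{-m}\ge9^{-m}\ge r^m$.

The solution $y^\pm$ minimizes $\frac M2y_m+\frac\alpha2\|y\|^2$ on $\Gamma_\pm$. Comparison with the feasible point $\bar y^\pm$ gives

$$\psi_\pm(Ay^\pm)\le\frac{y_m^\pm}D\le\frac{5\alpha D}M=\frac{10}{\sqrt K}\le\frac\eta4.$$

Hence more than $(m-2)s$ separation calls are needed. This is at least a constant multiple of $m\ln K$.

*Separation calls, dependence on $r$.* Start from the cube $[-m^{-1/2},m^{-1/2}]^m$, whose scaled volume exceeds $0.48^m$. At each query, bisect the current box, taking the coordinates in cyclic order. Declare the query infeasible, and keep a half that a coordinate hyperplane through the query separates from it. Treat the output as one more query.

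After $N$ calls, the interior of the final box contains none of these points, and its volume exceeds $2^{-N-1}0.48^m$. If this number is at least $r^m$, a slightly smaller box is an admissible $\Gamma$ on which the method fails. Therefore

$$N+1>m\log_2(0.48/r)\ge\frac m2\log_2\frac1r.$$

The larger of the last two lower bounds gives (b). □

**Remark.** The problem in (b) is the projection of the point $-\frac M{2\alpha}e_m$ onto $\Gamma$. Its operator is known in advance, just as the feasible set in (a) is known in advance. Thus, in the range of Theorem 5.1, neither bound of Theorem 4.3 can be improved in order by a deterministic method, even with unlimited use of the other oracle.

# References

[1] S. Bubeck and R. Eldan, "The entropic barrier: exponential families, log-concave geometry, and self-concordance", *Mathematics of Operations Research*, 44, 264–276 (2019).

[2] S. Bubeck, B. Klartag, Y.T. Lee, Y. Li and M. Sellke, "Chasing nested convex bodies nearly optimally", *Proceedings of SODA*, 1496–1508 (2020).

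[3] D. Garber and B. Kretzu, "New projection-free algorithms for online convex optimization with adaptive regret guarantees", arXiv:2202.04721 (2022).

[4] E. Gladin, A. Gasnikov and P. Dvurechensky, "Accuracy certificates for convex minimization with inexact oracle", *Journal of Optimization Theory and Applications*, 204, article 1 (2025).

[5] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization", *Journal of Complexity*, 31, 1–14 (2015).

[6] H. Jiang, Y.T. Lee, Z. Song and S.C. Wong, "An improved cutting plane method for convex optimization, convex-concave games, and its applications", *Proceedings of STOC*, 944–953 (2020).

[7] G.M. Korpelevich, "The extragradient method for finding saddle points and other problems", *Ekonomika i Matematicheskie Metody*, 12, 747–756 (1976).

[8] G. Lan and Y. Zhou, "Conditional gradient sliding for convex optimization", *SIAM Journal on Optimization*, 26, 1379–1409 (2016).

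[9] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, "New variants of bundle methods", *Mathematical Programming*, 69, 111–147 (1995).

[10] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh, "The complexity of convex optimization with mismatched geometry", arXiv:2609.32910 (2026).

[11] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms", *Random Structures and Algorithms*, 30, 307–358 (2007).

[12] H.J. Lüthi and B. Büeler, "The analytic center quadratic cut method for strongly monotone variational inequality problems", *SIAM Journal on Optimization*, 10, 415–426 (2000).

[13] B. Maurey, "Some deviation inequalities", *Geometric and Functional Analysis*, 1, 188–197 (1991).

[14] Z. Mhammedi, "Online convex optimization with a separation oracle", arXiv:2410.02476 (2024).

[15] A. Nemirovski, S. Onn and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure", *Mathematics of Operations Research*, 35, 52–78 (2010).

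[16] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[17] Yu. Nesterov and L. Scrimali, "Solving strongly monotone variational and quasi-variational inequalities", *Discrete and Continuous Dynamical Systems*, 31, 1383–1396 (2011).

[18] M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration", arXiv:2612.37288 (2026).

[19] A. Prékopa, "On logarithmic concave measures and functions", *Acta Scientiarum Mathematicarum*, 34, 335–343 (1973).

[20] F. Sharifi Mokhtarian, "Strongly monotone variational inequalities with constraints given by a separation oracle", *Les Cahiers du GERAD*, G–2001–26 (2001).

[21] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions", *Journal of the American Statistical Association*, 62, 626–633 (1967).

[22] P.M. Vaidya, "A new algorithm for minimizing convex functions over convex sets", *Mathematical Programming*, 73, 291–341 (1996).
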